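# Five-dimensional quadratic termination from three iterations, and memory lower bounds for the gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Dai and Liu obtained three-dimensional quadratic termination of the gradient method from the stepsizes and gradient norms of the last three iterations. We study how large a dimension such data can reach. Our method uses the last $m$ iterations, needs neither exact line searches nor the Hessian, and minimizes every strictly convex quadratic of dimension $n\le(3m+1)/2$ in $2n$ iterations. In particular, three iterations of memory give five dimensions. The threshold is sharp in two senses. Above it, no piecewise analytic stepsize rule with this memory terminates in $2n$ iterations, apart from a null set of problems. If the steps taken before the first eigenvalue is eliminated are rational, as Barzilai–Borwein steps are, then no number of iterations suffices. An example shows that the threshold can be exceeded when both restrictions are dropped. We also show that stepsizes expressed by radicals cannot give termination beyond dimension four. All results concern exact arithmetic.

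## 1. Introduction

Consider the problem
$$\min_{x\in\mathbb R^n}\ f(x)=\tfrac12x^{\sf T}Ax-b^{\sf T}x,$$
where $A$ is symmetric positive definite. The gradient method $x_{k+1}=x_k-\alpha_kg_k$, with $g_k=\nabla f(x_k)$ and $\alpha_k>0$, satisfies
$$g_{k+1}=(I-\alpha_kA)g_k,\qquad k=0,1,\dots$$
Call an eigenvalue *active* in $g_k$ if $g_k$ has a nonzero component in its eigenspace. Call step $k$ *eliminating* if $1/\alpha_k$ is active in $g_k$. The method terminates exactly when every active eigenvalue has been eliminated. Quadratic termination is therefore a question about the data from which eigenvalues can be computed exactly.

Yuan [13] obtained two-dimensional termination with the help of exact line searches. Huang, Dai and Liu [7] removed the line searches by working with the Barzilai–Borwein (BB) stepsizes [1]. On quadratics, these are
$$\alpha_k^{BB1}=\frac{g_{k-1}^{\sf T}g_{k-1}}{g_{k-1}^{\sf T}Ag_{k-1}},\qquad \alpha_k^{BB2}=\frac{g_{k-1}^{\sf T}Ag_{k-1}}{g_{k-1}^{\sf T}A^2g_{k-1}},$$
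and both can be computed from consecutive iterates and gradients. The stepsize of [7] uses two past iterations. In [8], the same authors reached dimension three by solving a cubic equation built from three past iterations, and outlined an extension to dimension four by a quartic. The stepsizes of [7] and [8] are functions of the *window*
$$W_k=\big(\alpha_l,\dots,\alpha_{k-1};\ \alpha^{BB1}_{l+1},\dots,\alpha^{BB1}_k;\ \|g_l\|^2,\dots,\|g_k\|^2\big),\qquad l=\max\{k-m,0\},\tag{1.1}$$
with $m=2$ and $m=3$, respectively. The window also determines the short BB stepsizes of these iterations.

More recently, Xie, Liu, Sun and Yuan [12] obtained three-dimensional termination in five iterations using exact line searches. For general $m$, the limited memory steepest descent method of Fletcher [5] terminates when $n\le m$. Zhou, Gu and Yuan [14, Appendix A] showed that the moments behind its Ritz values can be recovered from $O(m)$ scalars equivalent to (1.1). For such Ritz stepsizes, finite termination stops at $n=m$; see Gu [6, Remark 2.3]. Thus the methods above that avoid exact line searches obtain dimension $m$ from $m$ iterations. We know of no earlier method that does better, and of no lower bound for general stepsize formulas based on (1.1).

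In this paper, we show that the relevant threshold is
$$n_m=\lfloor(3m+1)/2\rfloor,$$
so that one, two and three iterations give dimensions two, three and five. The negative statements below hold outside a null set of problems.

1. For $n\le n_m$, a method using only $k$ and $W_k$ terminates on every problem in $2n$ iterations (Theorem 2.4 and Remark 2.5).
2. Every piecewise analytic rule based on $W_k$ needs at least $\max\{2n,\ \frac52n-\frac34(m+1)\}$ iterations. It needs more than $2n$ whenever $n>n_m$ (Theorem 3.2).
3. Suppose that the first eliminating stepsize is computed from $W_k$ and that all earlier stepsizes are rational, as in the BB method. Then termination is impossible for $n>n_m$, however long the method runs (Theorem 3.4). Five is thus the exact limit for this form of the mechanism of [8].
4. Let $n\ge5$. If the earlier stepsizes may also involve radicals, termination is still impossible for $n>3m+1$. It is also impossible if all stepsizes are expressed by radicals, whatever the memory (Theorem 3.5).

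The window has $3m+1$ entries and a problem has $2n$ essential parameters, but this count proves neither direction. On one side, $m$ of the entries are chosen by the method rather than measured. On the other, an eliminating step needs only one eigenvalue. Indeed, for even $m$, one square root and some extra iterations beat the count (Proposition 3.6).

Section 2 constructs the method, and Section 3 contains the lower bounds and this example. Section 4 describes the case that remains open.

## 2. A mechanism for quadratic termination with short memory

In this section, we first identify the information contained in a window. We then choose stepsizes that preserve the information about to leave it.

### 2.1. The data of the last $m$ iterations

**Definition 2.1.** Let $m\ge1$. A gradient method has *memory $m$* if there is a countable family of real analytic functions, each defined on an open set, such that every $\alpha_k$ is the value of one of them at $W_k$.

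The selection of the function is unrestricted. The definition therefore allows cyclic schemes, minima of several stepsizes and the adaptive switching of [8]. It also allows every semialgebraic function of $W_k$. Indeed, such a function is analytic on each cell of a finite partition of its domain into analytic submanifolds [2], and extends locally from each cell.

We call $g^{\sf T}A^jg$ the *moment of order $j$* of $g$. The next two facts are known. For the first, see [8, 14]; the second underlies Prony's method [11].

**Lemma 2.2.** *Given $\alpha_l,\dots,\alpha_{k-1}$, the remaining entries of $W_k$ and the moments of $g_l$ of orders $0,\dots,2(k-l)$ determine each other rationally.*

*Proof.* For $t\ge l$, the number $g_t^{\sf T}A^jg_t$ is a linear combination of the moments of $g_l$ of order at most $2(t-l)+j$. The coefficients are polynomials in the stepsizes, and the top one is $\alpha_l^2\cdots\alpha_{t-1}^2\ne0$. Hence the list
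$$\|g_l\|^2,\ g_l^{\sf T}Ag_l,\ \|g_{l+1}\|^2,\ \dots,\ \|g_k\|^2$$
is an invertible triangular transform of the moments. Finally, $g_t^{\sf T}Ag_t=\|g_t\|^2/\alpha^{BB1}_{t+1}$. ∎

**Lemma 2.3.** *Let $\sigma_j=\sum_i\omega_iz_i^j$, with at most $p$ distinct nonzero nodes $z_i$ and nonzero real weights $\omega_i$. Any $2p$ consecutive terms $\sigma_j$ determine the nodes.*

*Proof.* The difference of two such representations has at most $2p$ nodes. Its weights solve a homogeneous Vandermonde system of full column rank, so they vanish. ∎

### 2.2. Stepsizes that preserve moments

Let $n\le n_m$. For $n=1$, any step followed by a BB step terminates. For $2\le n\le m$, we may replace $m$ by $n-1$. We can therefore assume that
$$r:=n-m\ge1,\qquad 2r\le m+1.$$
Fix $0<a<1/\|A\|$; Remark 2.5 removes this restriction. Put
$$B=I-aA,\qquad M_k(j)=g_k^{\sf T}B^jg_k\quad(j\in\mathbb Z).$$
Our method takes
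$$\alpha_k=\begin{cases}a,&0\le k<r,\\[1mm] \dfrac{g_k^{\sf T}B^{-e_k}g_k}{g_k^{\sf T}B^{-e_k}Ag_k},\quad e_k=\min\{n-k,2r\},&r\le k<n,\\[3mm] 1/\max\{\lambda:\lambda\text{ is active in }g_k\},&k\ge n.\end{cases}\tag{2.1}$$
The middle stepsizes are reciprocals of weighted Rayleigh quotients of the type studied in [9], here with weight $B^{-e_k}$. Each of them records one moment of negative order.

**Theorem 2.4.** *Suppose that $m<n\le n_m$, that $0<a<1/\|A\|$, and that at most $n$ eigenvalues are active in $g_0$. Then every stepsize in (2.1) is determined by $k$ and $W_k$. The method has memory $m$ and terminates in at most $2n$ iterations.*

*Proof.* Every step with $k\ge n$ is eliminating, which gives the iteration bound. It remains to compute the stepsizes from the window. Put $\theta_t=1-a/\alpha_t$, so that
$$I-\alpha_tA=(\alpha_t/a)(B-\theta_tI).$$
For $r\le t<n$ we have
$$\theta_t=M_t(1-e_t)/M_t(-e_t)>0.\tag{2.2}$$
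By Lemma 2.2, $W_k$ determines $M_l(j)$ for $0\le j\le2(k-l)$.

Let $r\le k<n$. Then $l<r$ and $g_k=B^{r-l}q(B)g_l$, where $q$ is a polynomial of degree $k-r$ known from $W_k$. Since $r-l$ equals $r$ or $n-k$, we have $1\le e_k\le2(r-l)$. Thus $M_k(-e_k)$ and $M_k(1-e_k)$ are known combinations of $M_l(0),\dots,M_l(2(k-l))$. Formula (2.2) now gives $\alpha_k$.

Next let $k=n+i$ with $g_k\ne0$, so that $0\le i<n$ and $l=r+i$. Put
$$E=\max\{0,\min\{2r,m-i\}\}.$$
We claim that $W_k$ determines $M_l(-1),\dots,M_l(-E)$. For $1\le e\le E$, the index $t=n-e$ satisfies $l\le t<k$ and $e_t=e$. Write $g_t=q(B)g_l$. The polynomial $q$ is known, and $q(0)\ne0$ by (2.2). The same formula gives
$$g_l^{\sf T}B^{-e}(B-\theta_tI)q(B)^2g_l=0.\tag{2.3}$$
This is a known linear relation among $M_l(-e),\dots,M_l(2m)$. The coefficient of $M_l(-e)$ is $-\theta_tq(0)^2\ne0$, so the claim follows by induction on $e$.

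Let $i'=\min\{i,m\}$ and $h(z)=\prod_{t=k-i'}^{k-1}(z-\theta_t)$. We now know
$$\sigma_j=g_l^{\sf T}B^jh(B)g_l,\qquad -E\le j\le2m-i'.$$
The nodes of this sequence are the eigenvalues of $B$ that are active in $g_l$ and are not zeros of $h$. None of the $i$ eigenvalues eliminated by steps $n,\dots,k-1$ gives a node. Those eliminated before step $l$ are inactive in $g_l$, and the others give zeros of $h$. Hence there are at most $n-i$ nodes. The number of known terms is
$$2m+1-i'+E=\begin{cases}2n+1-i,&i\le m,\ E=2r,\\ 3m+1-2i,&i\le m,\ E=m-i,\\ m+1,&i>m.\end{cases}$$
This is at least $2(n-i)$ in each case, because $2n\le3m+1$. By Lemma 2.3, the nodes are determined. Removing $\theta_l,\dots,\theta_{k-1}$ from them leaves exactly the eigenvalues of $B$ that are active in $g_k$. This determines $\alpha_k$.

Finally, the graph of $W_k\mapsto\alpha_k$ is the projection of a semialgebraic set, and so is semialgebraic. Thus Definition 2.1 applies. ∎

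For $m=3$ and $n=5$, the method takes two steps of size $a$, followed by three steps with weights $B^{-3},B^{-2},B^{-1}$. The window $W_5$ yields $M_2(0),\dots,M_2(6)$ directly, and $M_2(-1),M_2(-2),M_2(-3)$ through (2.3). These ten moments determine five eigenvalues.

The case $m=1$, $n=2$ can be checked by hand. For $A=\operatorname{diag}\{1,3\}$, $g_0=(1,1)^{\sf T}$ and $a=1/4$, we get $\alpha_1=2/3$. The window $W_2$ yields $\theta_1=5/8$ and
$$\big(M_1(-1),M_1(0),M_1(1),M_1(2)\big)=\big(1,\tfrac58,\tfrac7{16},\tfrac{41}{128}\big).$$
These numbers satisfy the recurrence with characteristic polynomial $z^2-z+3/16$. Its roots $3/4$ and $1/4$ are the eigenvalues of $B$.

**Remark 2.5.** No bound on $\|A\|$ is needed. For arbitrary $a>0$, replace $2r$ by $2r-1$ in the definitions of $e_k$ and $E$, and take the middle stepsizes
$$\alpha_k=a\,\varphi\big(M_k(-e_k)/M_k(0)\big),\qquad\varphi(x)=3+\frac{x}{1+|x|}.$$
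Negative powers of $B$ act on its range, which contains $g_k$ for $k\ge1$. Since now $e_k<2(r-l)$, the required moments are computable even if $B$ is singular. We have $\theta_k\ne0$, and $\varphi$ is injective. Hence $\alpha_t$ and $\|g_t\|^2$ reveal $M_t(-e_t)$, and this replaces (2.3). The first of the three counts becomes $2n-i$, which still suffices.

## 3. Lower bounds for quadratic termination

We describe a problem by its eigenvalues $0<\lambda_1<\dots<\lambda_n$ and its weights $w_i=(g_0^{(i)})^2>0$, where components are taken in an orthonormal eigenbasis. These pairs $(\lambda,w)$ form an open set $\Omega\subset\mathbb R^{2n}$. A set of problems is *null* if its pairs lie in a set of Lebesgue measure zero. Problems with a multiple eigenvalue or a zero weight form a null set. Write
$$c_j=\sum_iw_i\lambda_i^j,\qquad\chi(z)=\prod_i(z-\lambda_i).$$

**Lemma 3.1.** *Suppose that, up to and including the first eliminating step, the stepsizes are selected from countably many analytic functions of $(\lambda,w)$ and the preceding stepsizes. If the method terminates within $N$ iterations on a non-null set, then there are indices $k\le N-n$ and $p$, a nonempty connected open set $D\subset\Omega$, and a fixed selection of formulas for $\alpha_0,\dots,\alpha_k$ such that*
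$$1/\alpha_k=\lambda_p\quad\text{on }D.\tag{3.1}$$

*Proof.* Termination requires $n$ eliminating steps, so the first has index $k\le N-n$. By countability, one choice of $k$, $p$ and the formulas occurs on a non-null set. The points at which these formulas can be evaluated successively, with positive values, form an open set. The analytic function $\alpha_k\lambda_p-1$ vanishes on a non-null subset of it, and hence on one of its components. ∎

The lemma covers methods of memory $m$. Moreover, a method that terminates on a non-null set does so within some fixed $N$ on a non-null set.

### 3.1. Arbitrary stepsize formulas

**Theorem 3.2.** *Suppose that a method of memory $m$ terminates within $N$ iterations on a non-null set of $n$-dimensional problems. Then*
$$N\ge2n\qquad\text{and}\qquad 2n\le3m+3+4(N-2n).\tag{3.2}$$
*If $N=2n$, then $2n\le3m+1$.*

*Proof.* Take $k$, $p$ and $D$ from Lemma 3.1.

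*Step 1: coordinates.* The moments $c_0,\dots,c_{2n-1}$ are local coordinates on $\Omega$, since their Jacobian is a confluent Vandermonde matrix with rescaled columns. Put $y=(c_0,\dots,c_{2n-2})$. By induction, $\alpha_j$ depends only on $c_0,\dots,c_{2j}$. In particular, it depends only on $y$ if $j<n$.

The equations $\sum_iw_i\lambda_i^j\chi(\lambda_i)=0$, $0\le j<n$, form a linear system for the lower coefficients of $\chi$. Its matrix $(c_{i+j})_{0\le i,j<n}$ is positive definite and depends only on $y$. Solving it gives
$$\chi=\tilde P-c_{2n-1}\tilde Q,$$
where the polynomials $\tilde P,\tilde Q$ depend only on $y$. Here $\tilde P$ is monic of degree $n$, $\deg\tilde Q<n$, and $\sum_iw_i\lambda_i^j\tilde Q(\lambda_i)$ equals $0$ for $j<n-1$ and $1$ for $j=n-1$. The sums $\sum_i\lambda_i^j/\chi'(\lambda_i)$ have the same values, so
$$w_i\tilde Q(\lambda_i)\chi'(\lambda_i)=1.$$
Thus $\tilde P$ and $\tilde Q$ are coprime, and $\partial\lambda_i/\partial c_{2n-1}=\tilde Q(\lambda_i)/\chi'(\lambda_i)\ne0$. By (3.1), we must have $k\ge n$. Hence $N\ge2n$.

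The other assertions are trivial for $n\le m$. Let $r=n-m\ge1$ and $d=k-n\le N-2n$. Set
$$u=g_{n-1}^{\sf T}Ag_{n-1},\qquad\rho=\alpha_0^2\cdots\alpha_{n-2}^2.$$
Since $u-\rho c_{2n-1}$ depends only on $y$, we may use $(y,u)$ as coordinates. Shrink $D$ to a product in which $u$ ranges over an open interval $J$. Then
$$\chi=P-uQ,\qquad\rho\,w_iQ(\lambda_i)\chi'(\lambda_i)=1,\tag{3.3}$$
where $P$ and $Q=\tilde Q/\rho$ are coprime and depend only on $y$.

*Step 2: what the method retains.* Let $S(y)\in\mathbb R^{3m-1}$ consist of $\alpha_r,\dots,\alpha_{n-1}$ and the moments of $g_r$ of orders $0,\dots,2m-2$. Let $v\in\mathbb R^{2d+1}$ consist of the moments of $g_{n-1}$ of orders $2,\dots,2d+2$. The $c_j$ satisfy the linear recurrence with characteristic polynomial $P-uQ$. Hence, for fixed $y$, the entries of $v$ are polynomials in $u$.

By the triangular relations in the proof of Lemma 2.2, $(S,u,v)$ determines the moments of $g_r$ up to order $2m+2d$. It then determines $W_n,\alpha_n,\dots,W_k,\alpha_k$ in turn. Therefore
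$$\lambda_p=\Phi(S,u,v)\tag{3.4}$$
for an analytic function $\Phi$.

*Step 3: from one eigenvalue to all.* Fix $y$ and let $U=\ker \mathrm dS(y)$, so that $\dim U\ge2n-3m$. For $\xi\in U$, let $\delta_\xi$ denote the derivative in the direction $\xi$ with $u$ fixed. We extend this notation linearly to polynomials $\xi(u)$ with coefficients in $U$.

Suppose that $\delta_{\xi(u)}v$ vanishes identically in $u$. By (3.4), $\delta_{\xi(u)}\lambda_p=0$ for $u\in J$. Differentiating $\chi(\lambda_p)=0$ shows that
$$F(z,u)=\delta_{\xi(u)}P(z)-u\,\delta_{\xi(u)}Q(z)$$
vanishes at $z=\lambda_p(u)$ for all $u\in J$. The polynomial $P-uQ$ is linear in $u$ with coprime coefficients, so it is irreducible over $\mathbb R(u)$ by Gauss's lemma. Since $\deg_zF<n$, it follows that $F=0$. We have shown that
$$\ker\delta v\subset\ker(\mathrm dP-u\,\mathrm dQ)\quad\text{on }U\otimes\mathbb R(u).\tag{3.5}$$

Consequently, $\mathrm dP-u\,\mathrm dQ$ has rank at most $2d+1$ on $U$ for every real $u$. Taking $u=0$ and $u=1$, we find that $U_0=U\cap\ker \mathrm dP\cap\ker \mathrm dQ$ satisfies
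$$\dim U_0\ge\dim U-(4d+2).\tag{3.6}$$
For $\xi\in U_0$, (3.3) gives
$$\delta_\xi\lambda_i=0,\qquad\delta_\xi\log w_i=-\delta_\xi\log\rho\qquad(1\le i\le n).\tag{3.7}$$
Such a direction only rescales $w$, so $\dim U_0\le1$. Hence $2n-3m\le4d+3$, which proves (3.2).

*Step 4: the case $N=2n$.* Now $d=0$. Suppose, for a contradiction, that $2n\ge3m+2$. Then $\dim U\ge2>\dim U_0$, so $\mathrm dP-u\,\mathrm dQ$ is nonzero on $U\otimes\mathbb R(u)$. As $v$ is now a scalar, equality holds in (3.5). Also, (3.2) gives $n\le(3m+3)/2\le2m+1$.

The first $r$ stepsizes are encoded by the monic polynomial $\pi(z)=\prod_{j<r}(z-1/\alpha_j)$. Put $\rho'=\alpha_r^2\cdots\alpha_{n-2}^2$, which is a function of $S$. Then $\rho=\rho'/\pi(0)^2$, and (3.3) gives
$$\big(g_r^{(i)}\big)^2=\frac{\pi(\lambda_i)^2}{\rho'\,Q(\lambda_i)\chi'(\lambda_i)}.$$

Suppose that $\delta_{\xi(u)}\chi$ vanishes identically. Then so does $\delta_{\xi(u)}v$, by equality in (3.5). Thus the eigenvalues and the moments of $g_r$ of orders $0,\dots,2m$ all have derivative zero. Since $2m+1\ge n$, the numbers $(g_r^{(i)})^2$ have derivative zero too. At every point of $D$, we therefore have
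$$\delta_{\xi(u)}\chi\equiv0\quad\Longrightarrow\quad\delta_{\xi(u)}\frac{\pi(\lambda_i)^2}{Q(\lambda_i)}=0\quad(1\le i\le n).\tag{3.8}$$

Since $P$ and $Q$ are coprime, any given number is a root of $P-uQ$ for at most one $u$. Choose $u\in J$ such that no $\lambda_i$ is a root of $\pi$. If $\xi\in U_0$, then (3.8) shows that the polynomial $\delta_\xi\pi$, of degree less than $n$, vanishes at every $\lambda_i$. Hence $\delta_\xi\pi=0$ and $\delta_\xi\rho=0$, and (3.7) gives $\xi=0$. Thus $U_0=0$, and (3.6) forces $\dim U=2$ at every $y$.

*Step 5: the level surfaces of $S$.* By Step 4, $S$ has constant rank. A level set $Y$ is locally an analytic surface with tangent planes $U$.

On $U$, every map $\mathrm dP-u\,\mathrm dQ$ has rank at most one, and hence so does $\mathrm dQ$. Since $U_0=0$, the maps $\mathrm dP$ and $\mathrm dQ$ have rank one and different kernels. Their images coincide, for otherwise $\mathrm dP-\mathrm dQ$ would have rank two. Let the polynomial $R$ span this image, normalized locally so that one fixed coefficient equals $1$. Let $s$ and $t$ be the corresponding coefficients of $P$ and $Q$. Then $(s,t)$ are local coordinates on $Y$, and
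$$\mathrm dP=R\,\mathrm ds,\qquad \mathrm dQ=R\,\mathrm dt.$$
Equality of mixed partial derivatives gives $\partial_tR=\partial_sR=0$. So $R$ is constant on $Y$.

Fix a point $(s_0,t_0)$ of $Y$, and choose $u\in J$ such that no $\lambda_i$ is a root of $R\pi$ there. Along the line $(s,t)=(s_0+u\tau,t_0+\tau)$, the polynomial $\chi$ is constant and $Q_\tau=Q_0+\tau R$. Applying (3.8) with $\xi(u)=u\partial_s+\partial_t$, we obtain, for small $\tau$,
$$\pi_\tau(\lambda_i)=\pi_0(\lambda_i)\sqrt{1+b_i\tau},\qquad b_i=R(\lambda_i)/Q_0(\lambda_i)\ne0.$$

The polynomial $\pi_\tau$ is monic of degree $r<n$, so its divided difference at $\lambda_1,\dots,\lambda_{r+1}$ equals $1$. Hence there are constants $\gamma_i$ such that
$$\sum_{i=1}^{r+1}\gamma_i\sqrt{1+b_i\tau}=1$$
for small $\tau$. Continue this identity analytically along the imaginary axis, and then once around a circle enclosing all the points $-1/b_i$. Every square root changes sign, which gives $-1=1$. This contradiction proves that $2n\le3m+1$. ∎

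Together with Section 2, this shows that $2n$ is the least possible number of iterations, and that memory $m$ attains it if and only if $n\le n_m$.

### 3.2. Rational and explicit stepsizes

We now allow any number of iterations. As in [8], the method takes ordinary steps and then inserts a step that eliminates an eigenvalue.

Let $K_0\subset\mathbb C(\lambda,w)$ be the field of rational functions invariant under permutations of the pairs $(\lambda_i,w_i)$. A stepsize is *rational* if it is given by an element of $K_0$. This covers all stepsizes built by arithmetic operations from inner products $g_i^{\sf T}A^eg_j$, $e\in\mathbb Z$, provided the earlier stepsizes are rational. Examples are constants, the steepest descent stepsize, both BB stepsizes, and the first $n$ stepsizes of Section 2. We place no memory limit on these steps.

The Galois group of $\chi$ over $K_0$ is the symmetric group $\mathfrak S_n$. The next lemma uses this symmetry, in the spirit of the theory of essential dimension [3].

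**Lemma 3.3.** *Let $F$ be a field of meromorphic functions on $D$ that is an algebraic extension of $K_0$, and suppose that $\chi$ is irreducible over $F$. If $\lambda_p$ is an analytic function of $f_1,\dots,f_d\in F$, then all of $\lambda_1,\dots,\lambda_n$ are algebraic over $\mathbb C(f_1,\dots,f_d)$.*

*Proof.* The differential $\mathrm d\lambda_p$ lies in the span of the $\mathrm df_j$. By the Jacobian criterion for algebraic dependence, $\lambda_p$ is a root of a nonzero polynomial over $\mathbb C(f_1,\dots,f_d)\subset F$. That polynomial is divisible by $\chi$. ∎

**Theorem 3.4.** *Suppose that the stepsizes before the first eliminating step are selected from countably many rational stepsizes. Suppose also that the first eliminating stepsize is selected from countably many analytic functions of the window (1.1). If the method terminates on a non-null set of $n$-dimensional problems, then $2n\le3m+1$.*

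*Proof.* Assume $n\ge2$, apply Lemma 3.1, and put $h=k-l\le m$. The $3h+1$ entries of $W_k$ lie in $K_0$. By Lemma 3.3, the field $L=\mathbb C(W_k,\lambda)$ has transcendence degree at most $3h+1$ over $\mathbb C$.

The weights of $g_l$ are
$$\omega_i=w_iq_i^2,\qquad q_i=\prod_{j<l}(1-\alpha_j\lambda_i)\in\mathbb C(\lambda,w).$$
Here $q_i\ne0$, because $\lambda_i\notin K_0$. We claim that $\omega_1,\dots,\omega_n$ are algebraically independent over $\mathbb C(\lambda)$. We use a parity argument of a kind familiar from the theory of quadratic forms [10].

For a nonzero rational function of $w$ over $\mathbb C(\lambda)$, let $\operatorname{ord}\in\mathbb Z^n$ be the lexicographically leading exponent of its numerator minus that of its denominator. This map turns products into sums. Thus the matrix with rows
$$\operatorname{ord}\omega_i=\operatorname{ord}w_i+2\operatorname{ord}q_i$$
is congruent to the identity modulo $2$, and so is nonsingular. Distinct monomials in the $\omega_i$ therefore have distinct orders. No nontrivial linear combination of them can vanish, which proves the claim.

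By Lemma 2.2, $L$ contains the linear forms $\sum_i\omega_i\lambda_i^j$ for $0\le j\le2h$. They have rank $\min\{n,2h+1\}$ over $\mathbb C(\lambda)$. Hence
$$n+\min\{n,2h+1\}\le3h+1.$$
This is impossible if $n>2h+1$. Otherwise it gives $2n\le3h+1\le3m+1$. ∎

The stepsizes of [7, 8, 12, 13] are not rational. To allow them as ordinary steps, call an analytic function on a connected open subset of $\Omega$ *explicit* if it lies in a finite tower
$$K_0=F_0\subset F_1\subset\dots\subset F_s$$
of fields of complex-valued meromorphic functions. Each extension must adjoin either a radical or a root of a polynomial of degree less than $n$. This includes the solutions of cubics and quartics, and hence the trigonometric formula of [8]. It also includes Ritz values on Krylov subspaces of dimension less than $n$.

**Theorem 3.5.** *Let $n\ge5$.*

*(i) A method whose stepsizes are selected from countably many explicit functions terminates only on a null set.*

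*(ii) Suppose that the stepsizes before the first eliminating step are selected in this way. Suppose also that the first eliminating stepsize is selected from countably many formulas, each an analytic function of at most $d$ explicit functions. Then termination on a non-null set requires $n\le d$. In particular, if this stepsize is computed from (1.1), then $n\le3m+1$.*

*Proof.* We follow the classical Abel–Ruffini argument. Let $G_j$ be the Galois group of $\chi$ over $F_j$. We show by induction that $G_j$ contains the alternating group $\mathfrak A_n$. This holds for $G_0=\mathfrak S_n$.

If $F_{j+1}$ adjoins a radical, then $G_{j+1}$ is normal in $G_j$ with cyclic quotient. It therefore contains the commutator subgroup, which is $\mathfrak A_n$. If $[F_{j+1}:F_j]<n$, then $G_{j+1}\cap\mathfrak A_n$ has index less than $n$ in $\mathfrak A_n$. The group $\mathfrak A_n$ is simple and has order greater than $(n-1)!$. It must act trivially on the cosets, so the index is one.

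Thus $\chi$ is irreducible over every such tower, and no $\lambda_p$ is explicit. Lemma 3.1 now gives (i).

For (ii), note that finitely many explicit functions lie in a common tower. By Lemmas 3.1 and 3.3, the $n$ independent variables $\lambda_i$ are algebraic over a field generated by $d$ elements. Hence $n\le d$. Finally, the entries of $W_k$ lie in $K_0(\alpha_0,\dots,\alpha_{k-1})$, so they are explicit. ∎

By (i), the sequence of quadratic, cubic and quartic formulas in [7, 8] cannot be continued by radicals.

### 3.3. An example beyond the threshold

Theorem 3.2 restricts the number of iterations, and Theorem 3.4 restricts the ordinary steps. The threshold $n_m$ fails if both restrictions are removed.

**Proposition 3.6.** *Let $m$ be even, $n=n_m+1$ and $a>0$. There is a method of memory $m$ that terminates within $3n$ iterations on every $n$-dimensional problem with $\|A\|<1/a$ and $\|g_0\|<1$.*

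*Proof.* Take $\alpha_0=a$. Let $\alpha_1$ be the unique positive root of the quadratic equation
$$\|g_0-\alpha Ag_0\|^2=1,$$
whose coefficients are known from $W_1$. Since $g_2=B(I-\alpha_1A)g_0$, we have $M_2(-2)=1$. This moment need not be stored.

Starting from $g_2$, take the first $n'=3m/2$ steps of (2.1), with $n'$ in place of $n$ and hence $r=m/2$. The computation of these stepsizes and the relations (2.3) do not depend on the dimension. The resulting window therefore determines $M_{r+2}(j)$ for $-m\le j\le2m$, that is, $M_2(j)$ for $0\le j\le3m$.

We now know $M_2(j)$ for $3m+2=2n$ distinct exponents. By Descartes' rule of signs, generalized Vandermonde matrices with distinct positive nodes are nonsingular. As in Lemma 2.3, these values determine the eigenvalues active in $g_2$. The $r$ steps of size $a$ eliminate nothing, and the other $m$ stepsizes are in the window. So the currently active eigenvalues are known, and the next step can eliminate the largest.

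At most $n'$ active eigenvalues remain, and we restart (2.1). All stepsizes are semialgebraic functions of the window. The total number of iterations is at most $2+n'+1+2n'=3n$. ∎

## 4. Conclusion and discussion

A stepsize can both move the iterate and record a moment that would otherwise be forgotten. This raises the dimension of quadratic termination obtainable from the last $m$ iterations from $m$ to $\lfloor(3m+1)/2\rfloor$. For the three-iteration window of [8], the dimension rises from three to five. Apart from a null set of problems, dimension six cannot be reached in twelve iterations by any piecewise analytic rule on that window. If the ordinary steps are rational, it cannot be reached at all.

Recovering nodes from moments can be ill-conditioned, and we make no claim about the performance of (2.1) in floating point arithmetic.

We have not determined the largest dimension when both the ordinary steps and the number of iterations are unrestricted. Proposition 3.6 shows that it can exceed $n_m$ on an open set of problems, and Theorem 3.5 bounds it by $3m+1$ only for explicit ordinary steps. A terminating algebraic rule of memory $m$ expresses an eigenvalue through arithmetic operations and algebraic functions of at most $3m+1$ variables. The remaining question is therefore related to Hilbert's thirteenth problem [4].
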